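# The Exact Order of Convergence of Data Augmentation on Finite Sample Spaces

Claude

*Autonomous unpublished manuscript*

Key phrases. Data Augmentation, mixing time, EM algorithm, cutoff, Sobolev inequality.

MSC 2020 Subject Classifications. 60J05, 60J22, 62F15.

Running Title. Exact order for Data Augmentation.

## 1. Introduction.

The Data Augmentation algorithm of Tanner and Wong [TW] samples from a posterior distribution by alternately imputing missing data and redrawing the parameter. Rosenthal [R] studied its running time in the basic finite model. There $X_1,\dots,X_n$ are drawn from an unknown distribution $\theta$ on $K$ points, each $X_i$ is seen only through a noisy version $Y_i$, and the prior is uniform. For $K=2$ he proved, under conditions on the noise and the data, that order $\log n$ steps are necessary and sufficient from the worst starting point. For larger $K$ he reduced the $O(\log n)$ bound to a hypothesis about a dynamical system on the simplex. He treated a symmetric case and a low-noise case, and left the general question open.

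That dynamical system is the EM algorithm for mixture weights. It converges from interior starting points (Cover [C], Csiszár and Tusnády [CT]). This does not settle the question, because the convergence need not be exponential and because EM never leaves a face of the simplex.

Later work describes several parts of the picture. In regular models, boundedly many steps suffice from a warm start (Ascolani and Zanella [AZ]; see also [K2]), and the local rate is approximately that of EM [SR]. For a two-component mixture whose true weight is zero, Kamatani [K1] obtained a diffusion limit for the stationary chain, which exhibits the time scale $\sqrt n$. When the observations carry no information, the chain can be diagonalized and needs order $n$ steps ([DKS], [KZ]; see also [AMZ]). Jonasson [J] proves cutoff for mean-field chains with small increments, including single-site samplers for multinomial mixtures, when the drift has a nondegenerate interior attractor. His paper also discusses related work of Barbour, Brightwell and Luczak. To our knowledge, the worst-case mixing time of Rosenthal's chain has not been determined in general.

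The main result of this paper determines it up to constant factors, for every $K$ and every noise mechanism. The answer is one formula, valid uniformly over all data sets whose nonzero frequencies are bounded below. For fixed frequencies it gives exactly three possible orders, $\log n$, $\sqrt n$ and $n$, and a simple test on the maximum likelihood estimate decides among them. In particular, we obtain a necessary and sufficient condition for Rosenthal's $O(\log n)$ bound. In the $\log n$ case, with positive noise probabilities, we also find the leading constant. We do this from any absolutely continuous start for all $K$, and from the worst start for $K=2$.

Section 2 states the main theorem and develops the two main tools. These are a drift function that remains effective on the faces of the simplex, and an upper bound lemma that loses no logarithmic factor. Section 3 finds the constants in the $\log n$ case. Section 4 proves the main theorem.

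## 2. Preliminaries.

Let $p$ be a $K\times M$ stochastic matrix, with $p_{ab}=P(Y_i=b\mid X_i=a)$. Let $\gamma_b$ be the proportion of the $Y_i$ equal to $b$. The index $b$ will run only over *observed* values, those with $\gamma_b>0$. We assume that every observed $b$ has $p_{ab}>0$ for some $a$, and that some observed $b$ has $p_{ab}>0$ for two values of $a$. (Otherwise the data are impossible, or they determine the $X_i$ and one step is exact.)

Let $\Delta$ be the simplex of probability vectors in $\mathbb R^K$, with vertices $\mathbf 1_a$, and let $|\cdot|$ be the $\ell^1$ norm. Set
$$\eta_b(\theta)=\sum_a\theta_ap_{ab},\qquad \ell(\theta)=\sum_b\gamma_b\log\eta_b(\theta),\qquad g_a(\theta)=\sum_b\frac{\gamma_bp_{ab}}{\eta_b(\theta)},\qquad e_a(\theta)=\theta_ag_a(\theta).$$
The map $e$ is the EM map. Under the uniform prior, the posterior $\mu$ has density proportional to $\exp(n\ell)$.

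The chain $\Theta_0,\Theta_1,\dots$ lives on $\Delta_+=\{\ell>-\infty\}$. Given $\Theta_k=\theta$, draw $x_1,\dots,x_n$ independently, with $P(x_i=a)=\theta_ap_{aY_i}/\eta_{Y_i}(\theta)$. Let $S_a$ be the number of $x_i$ equal to $a$, and draw $\Theta_{k+1}$ from the Dirichlet$(S_1+1,\dots,S_K+1)$ distribution. The kernel $P$ is reversible for $\mu$. Write $\pi_k$ for the law of $\Theta_k$, $\|\cdot\|$ for total variation distance, and
$$\tau=\min\Big\{k:\ \sup_{\theta\in\Delta_+}\|P^k(\theta,\cdot)-\mu\|\le\tfrac14\Big\}.$$
As usual, $\|\pi_k-\mu\|\le2^{-\lfloor k/\tau\rfloor}$ for every $\pi_0$.

Let $F$ be the set of maximizers of $\ell$. By strict concavity of the logarithm, $\eta_b^*=\eta_b(f)$ is the same for all $f\in F$, and hence so is $r_a=1-g_a(f)$. Since $g=\nabla\ell$ and $\sum_a\theta_ag_a(\theta)=1$, the conditions for a maximum are $r_a\ge0$ and $f_ar_a=0$. Define
$$\delta_0=\min_{f\in F}\min_a\,(f_a+r_a),\qquad \delta=\delta_0+n^{-1/2},\qquad H(B)=\sup_{\theta,\theta'\in B}\sum_a\Big(\sqrt{\theta_a}-\sqrt{\theta_a'}\Big)^2 .$$
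Call $\gamma$ *regular* if $\delta_0>0$. A regular $\gamma$ has a unique maximizer. Indeed, a line through two maximizers meets $\Delta$ in a segment of maximizers. At an endpoint, some coordinate vanishes that is positive elsewhere on the segment, and there $f_a=r_a=0$.

Our main result is as follows.

**Theorem 1.** *Fix $p$ and $\kappa>0$. There are constants $c,C>0$, depending only on $p$ and $\kappa$, such that for every $n$ and all data whose nonzero frequencies are at least $\kappa$,*
$$cT\le\tau\le CT,\qquad\text{where}\qquad T=nH(F)+\frac{\log(2+n\delta^2)}{\delta}.$$

**Corollary 2.** *Suppose the data frequencies are $\gamma+O(n^{-1/2})$ for a fixed $\gamma$, and have the same support as $\gamma$. Then $\tau$ has exact order*

1. *$\log n$, if $\gamma$ is regular;*
2. *$\sqrt n$, if $\gamma$ is not regular but has a unique maximizer;*
3. *$n$, if the maximizer is not unique.*

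*If the rows of $p$ are linearly independent, then Lebesgue-almost every $\gamma$ is regular.*

**Remarks.**

1. Case 1 holds whenever $p$ is invertible and $\gamma=\eta(f)$ for an interior point $f$. This covers Corollaries 7 and 10 of [R], with no symmetry or low-noise assumption.
2. For coin-tossing with error probabilities $s,t\in(0,\frac12)$, the data are regular unless the proportion of ones is $t$ or $1-s$. At these two values the order is $\sqrt n$, so they must be excluded from the last remark of [R, Section 3].
3. If the $Y_i$ are sampled independently from $\gamma$, the Corollary holds in probability. For a positive $p$ with independent rows, case 2 occurs whenever the model is correct and the true $\theta$ has a zero coordinate.

From now on $c,C$ denote positive constants depending only on $p$ and $\kappa$, unless stated otherwise. We decrease $\kappa$ so that all nonzero $p_{ab}$ are at least $\kappa$. We may assume that $n$ is large. Indeed, each $n$ allows finitely many data sets, and each has $1\le\tau<\infty$ because the counts form a finite chain with positive transition probabilities. Put
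$$L=\max\ell-\ell,\qquad B_R=\{L\le R/n\},\qquad \Gamma=\{\theta:\eta_b(\theta)\ge\kappa^2/4\text{ for all }b\},$$
and $T_0=\log(2+n\delta^2)/\delta$. Note that $T_0\le C\sqrt n$.

We begin with facts about the likelihood. Part (c) is the inequality behind the convergence proof in [CT].

**Lemma 3.** *Let $\theta\in\Delta_+$, and let $f\in F$ be nearest to $\theta$.*

*(a) We have $\sum_ar_a\theta_a\le L(\theta)$, $\ |\theta-f|^2\le CL(\theta)$, and $\sum_a(\sqrt{\theta_a}-\sqrt{f_a})^2\le C(L(\theta)+1/n)/\delta$. Hence $nH(B_R)\le3nH(F)+CR/\delta$ for $R\ge1$.*

*(b) If $|\theta-f|\le\kappa^2/2$ then $\theta\in\Gamma$. On $\Gamma$ we have $g_a\le C$, $\ |g_a-(1-r_a)|\le C\sqrt L$, and $L\le\sum_ar_a\theta_a+C|\theta-f|^2$.*

*(c) For every $f\in F$, $\ \sum_{a:f_a>0}f_a\log g_a(\theta)\ge L(\theta)$.*

*(d) For every $f\in F$, the $K\times K$ Jacobian $J=De(f)$ has spectral radius at least $\kappa^2/K$.*

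*(e) Among vectors $\gamma$ with a given support and nonzero entries at least $\kappa$, the quantities $r$, $\delta_0$ and $F$ (in Hausdorff distance) are Lipschitz in $\gamma$.*

**Proof.** From $g_a(f)\le1$ we get $\eta_b^*\ge\kappa^2$. With $\phi(x)=x-1-\log x$,
$$L(\theta)=\sum_ar_a\theta_a+\sum_b\gamma_b\,\phi\big(\eta_b(\theta)/\eta_b^*\big).\tag{1}$$
The arguments of $\phi$ are at most $\kappa^{-2}$, so $|\eta(\theta)-\eta^*|^2\le CL$. On $\Gamma$ they are also bounded below, and (b) follows.

Hoffman's theorem [H] bounds the distance to the solution set of a consistent system of linear equations and inequalities by a constant times the residual. The constant depends only on the coefficient matrix. Since $F=\{\theta\in\Delta:\eta(\theta)=\eta^*\}$, it gives $|\theta-f|\le C|\eta(\theta)-\eta^*|\le C\sqrt L$. With $x=|\theta_a-f_a|$,
$$(f_a+r_a+n^{-1/2})\big(\sqrt{\theta_a}-\sqrt{f_a}\big)^2\le x^2+r_a\theta_a+xn^{-1/2}\le C(L+1/n).$$
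This proves (a).

If $f_a>0$, the weights $\gamma_bp_{ab}/\eta_b^*$ sum to one over $b$. By Jensen's inequality,
$$\log g_a(\theta)\ge\sum_b\frac{\gamma_bp_{ab}}{\eta^*_b}\log\frac{\eta_b^*}{\eta_b(\theta)}.$$
Multiplying by $f_a$ and summing gives (c).

Put $q_{ab}=f_ap_{ab}/\eta_b^*$, so that $\sum_aq_{ab}=1$. Then $\operatorname{tr}J=\sum_{a,b}\gamma_b(p_{ab}/\eta_b^*)(1-q_{ab})$. A value $b$ compatible with two values of $a$ contributes at least $\kappa^2$, which gives (d).

Finally, let primes refer to a second vector $\gamma'$. Then
$$c|\eta^*-\eta^{*\prime}|^2\le L(f')+L'(f)=\sum_b(\gamma_b-\gamma_b')\log(\eta_b^*/\eta_b^{*\prime})\le C|\gamma-\gamma'|\,|\eta^*-\eta^{*\prime}|.$$
So $\eta^*$ is Lipschitz, and (e) follows by Hoffman's theorem. ∎

Next we examine one step of the chain. Let
$$I(v)=\int_0^\infty e^{-y}\big(1-e^{-vy^2}\big)\frac{dy}y .$$
This function is increasing and concave, with $I(0)=0$ and $I(\infty)=\infty$. It measures how strongly the noise pushes the chain off a face.

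**Lemma 4.** *Let $\Theta_0=\theta\in\Delta_+$, and put $m=ne_a(\theta)$ and $X=(n+K)\Theta_{1,a}$. Then:*

*(a) $E\Theta_{1,a}=(m+1)/(n+K)$ and $\operatorname{Var}\Theta_{1,a}\le2(m+1)/n^2$.*

*(b) $P(\theta,\Gamma^c)\le Ce^{-cn}$.*

*(c) $Ee^{-xX}\le(1+x)^{-1}\exp(-mx/(1+x))$ for $x>0$.*

*(d) $E\log(1+zn\Theta_{1,a})\ge\log(1+zm)+I\big(z/(1+zm)^2\big)-K/n$ for $z>0$.*

**Proof.** The count $S_a$ is a sum of independent indicators with total mean $m$. Conditioning on it gives (a).

For (b), fix $b$. Given $S$, the sum of $\Theta_{1,a}$ over those $a$ with $p_{ab}>0$ either equals $1$, or is distributed as an order statistic of rank at least $\kappa n$ among $n+K-1$ uniform variables. By Hoeffding's inequality it is below $\kappa/4$ with probability at most $Ce^{-cn}$.

For (c), multiply $\Theta_{1,a}$ by an independent Gamma$(n+K)$ variable. Given $S$, the product is Gamma$(S_a+1)$. Jensen's inequality in the multiplier gives $Ee^{-xX}\le E(1+x)^{-S_a-1}$. Now use $E(1-y)^{S_a}\le e^{-my}$ with $y=x/(1+x)$.

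For (d), put $s=1/z$. Frullani's integral gives
$$E\log\frac{X+s}{m+s}=\lim_{\epsilon\to0}\int_\epsilon^\infty e^{-sx}\big(e^{-mx}-Ee^{-xX}\big)\frac{dx}x .$$
Apply (c) to the subtracted term, substitute $y=x/(1+x)$, and use $x\ge y+y^2$. That term is then at most $\log(1+\epsilon)+\int_\epsilon^\infty e^{-(m+s)y-sy^2}dy/y$. So the limit is at least $I(s/(m+s)^2)$. Finally, $\log(1+zX)\le\log(1+zn\Theta_{1,a})+K/n$. ∎

Our drift function is a Kullback–Leibler divergence from $F$, smoothed near the face $\theta_a=0$ on the scale $1/(nf_a)$.

**Lemma 5.** *There is a continuous function $V$ on $\Delta$, with $0\le V\le C\log n$, such that:*

*(a) $PV\le V-L/2+K/n$ on $\Gamma$.*

*(b) $V(\theta)\ge\theta_a$ whenever $r_a>0$.*

*(c) $V\le\Omega(L+1/n)$. Here, for constants $c_1\le1\le C_1$, $\Omega$ is the increasing function on $[1/n,\infty)$ given by*
$$\Omega(u)=\begin{cases}C_1u/\delta,&u<c_1\delta^2,\\ C_1\sqrt u\,\log(2+nu),&u\ge c_1\delta^2.\end{cases}$$

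**Proof.** For a constant $A\ge1$ to be chosen, let
$$W_f(\theta)=\sum_af_a\log\frac{1+Anf_a^2}{1+Anf_a\theta_a},\qquad V=\min_{f\in F}W_f+\frac{2K}{n\delta}.$$
Clearly $V\le C\log n$.

Fix $f\in F$ and $\theta\in\Gamma$. For $f_a>0$ put $\xi_a=1/(1+Anf_a\theta_a)$. By concavity,
$$\log\frac{1+Anf_ae_a(\theta)}{1+Anf_a\theta_a}=\log\big(\xi_a+(1-\xi_a)g_a\big)\ge(1-\xi_a)\log g_a .$$
Apply Lemma 4(d) with $z=Af_a$. Since $g_a\le C$ and $I$ is concave, the term involving $I$ is at least $cI(A)f_a\xi_a^2$. Therefore, summing over $f_a>0$,
$$PW_f-W_f\le-\sum f_a\log g_a+\sum f_a\xi_a\log g_a-cI(A)\sum(f_a\xi_a)^2+K/n .$$
The first term is at most $-L$ by Lemma 3(c). By Lemma 3(b), $\log g_a\le C\sqrt L$, so the second term is at most $L/2+C\sum(f_a\xi_a)^2$. These constants do not depend on $A$. Choose $A$ with $cI(A)\ge C$. Then (a) holds for each $W_f$, and hence for $V$.

For the remaining claims write $W_f=\sum_av_a$. Here $v_a=\theta_a$ if $f_a=0$, and otherwise
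$$v_a=\theta_a-f_a+f_a\log\frac{f_a+\sigma}{\theta_a+\sigma},\qquad\sigma=\frac1{Anf_a}.$$
Suppose $f_a>0$. Then $\delta\le f_a+n^{-1/2}$, and $1-1/y\le\log y\le y-1$ gives
$$\frac{(\theta_a-f_a)\sigma}{f_a+\sigma}\le v_a\le\frac{(\theta_a-f_a)(\theta_a-f_a+\sigma)}{\theta_a+\sigma}.\tag{2}$$
The left side is at least $-f_a/(1+nf_a^2)\ge-2/(n\delta)$. This proves $V\ge0$ and (b).

For (c), take $f$ nearest to $\theta$. Put $u=L+1/n$ and $x=|\theta_a-f_a|\le C\sqrt u$. We use Lemma 3(a) in three cases.

- If $f_a=0$, then $v_a\le C\min(u/\delta,\sqrt u)$.
- If $\theta_a\ge f_a/2>0$, then (2) gives $v_a\le3x\le C\sqrt u$. It also gives
$$v_a\le\frac{x^2}{\theta_a}+\frac{2x}{1+nf_a^2}\le\frac{Cu}\delta+\frac{4x}{\sqrt n\,\delta}\le\frac{Cu}\delta .$$
- If $\theta_a<f_a/2$, then $f_a\le C\sqrt u$. This forces $u\ge c_1\delta^2$ for a suitable $c_1$, and $v_a\le f_a\log(1+Anf_a^2)\le C\sqrt u\log(2+nu)$.

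Since also $1/(n\delta)\le\min(u/\delta,\sqrt u)$, part (c) follows. ∎

We now pass to a concave function of $V$, a device familiar from subgeometric drift conditions [DFMS]. It shows that the chain spends most of its time where the likelihood is nearly maximal.

**Lemma 6.** *For every initial distribution and all $R,N\ge1$,*
$$\frac1N\sum_{k=1}^N\pi_k(B_R^c)\le\frac CN\min\big(T_0,\ nEV(\Theta_1)\big)+\frac{4K}R+Ce^{-cn}.$$
*In particular, $\mu(B_R^c)\le4K/R+Ce^{-cn}$.*

**Proof.** Let $u_j=2^jR/n$ and $\Phi(v)=\sum_{j\ge0}\min(v,\Omega(3u_j))/u_j$. This function is concave, and $\Phi(v)\le2nv/R$. Also $\Phi\le CT_0$. Indeed, at most $C\log(2+n\delta^2)$ indices have $3u_j<c_1\delta^2$, and each contributes at most $C/\delta$. The other terms are at most $Cu_j^{-1/2}\log(2+3nu_j)$, and these sum to at most $CT_0$.

A supergradient of $\Phi$ is $\Phi'(v)=\sum_{j:\,v\le\Omega(3u_j)}1/u_j\le2n/R$. If $L>R/n$, then $u_j<L\le2u_j$ for some $j$. Lemma 5(c) then gives $V\le\Omega(3u_j)$, so $\Phi'(V)L\ge1$. Thus on $\Gamma$,
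$$P\Phi(V)-\Phi(V)\le\Phi'(V)\big(-L/2+K/n\big)\le-\tfrac12\,1_{B_R^c}+2K/R .$$
Off $\Gamma$ the left side is at most $C\sqrt n$. Sum over $k=1,\dots,N$ and use Lemma 4(b). For the last claim, start from $\mu$ and let $N\to\infty$. ∎

The last lemma turns such an estimate into a total variation bound. It takes the place of the minorization lemma in [R]. Combining a Sobolev inequality with the evolution of powers of the density is the method of Nash and Moser; see [DS] for Nash inequalities in the Markov chain setting.

**Lemma 7.** *Let $R\ge1$ and $0<\epsilon<\frac12$, and put $B=B_R$ and $D=1+nH(B)$. There is $C_*=C_*(K,R,\epsilon)$ such that, if*
$$N\ge C_*D,\qquad\mu(B^c)\le\epsilon,\qquad\frac1N\sum_{k=1}^N\pi_k(B^c)\le\epsilon,$$
*then $\|\pi_N-\mu\|\le3\epsilon$.*

**Proof.** In this proof $C$ depends only on $K$ and $R$. Put $d=K-1$. The set $B$ is compact and convex, has dimension $d$, and the posterior density varies on it by a factor at most $e^R$. Since $n\gamma_b\ge1$, (1) gives $\eta_b\ge e^{-R-1}\eta_b^*$ on $B$, and so $g_a\le e^{R+1}$ there.

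*Step 1: dissipation.* Let $\nu$ be the posterior law of $S$, and let $E_\theta$ denote expectation over the imputed $S$ given $\theta$. Let $h_k$ be the $\nu$-density of the count vector that produces $\Theta_k$. Then $\pi_k$ has $\mu$-density $w_k(\theta)=E_\theta h_k$. Moreover $h_{k+1}(S)=E[w_k(\theta)\mid S]$ under the joint posterior. On the open simplex $w_k>0$, and we put
$$\alpha_k(\theta)=E_\theta\Big(\sqrt{h_k/w_k(\theta)}-1\Big)^2.$$
For $\frac12\le\beta<1$, the arithmetic-geometric mean inequality gives the refined Young inequality of [KM],
$$x^\beta\le(2\beta-1)x+2(1-\beta)\sqrt x=\beta x+1-\beta-(1-\beta)(\sqrt x-1)^2 .$$
Take $x=h_k/w_k$, and then use Jensen's inequality:
$$\nu(h_k^\beta)+(1-\beta)\mu(w_k^\beta\alpha_k)\le\mu(w_k^\beta)\le\nu(h_{k+1}^\beta)\le1 .$$
Hence
$$\sum_{k\ge1}\mu(w_k^\beta\alpha_k)\le\frac1{1-\beta}.\tag{3}$$

*Step 2: a density bound.* Fix $\theta\in B$ and an index $a_0$ with $\theta_{a_0}\ge1/K$. Use the other $d$ coordinates to define volume. The Dirichlet density at $\theta$ is $(n+d)!/n!$ times a multinomial probability. Represent the multinomial by independent Poisson$(n\theta_a)$ variables conditioned on their sum. This bounds the density by
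$$Cn^{d+1/2}\prod_a(1+n\theta_a)^{-1/2}\le C\prod_{a\ne a_0}\frac n{\sqrt{1+n\theta_a}} .$$
Every $\theta'\in B$ has $|\theta_a'-\theta_a|\le3D\sqrt{1+n\theta_a}/n$, so this is at most $CD^d/\operatorname{vol}(B)$. The posterior density on $B$ is at least $e^{-R}/(2\operatorname{vol}(B))$. Thus $w_k\le CD^d$ on $B$. With $1-\beta=1/(2+\log D)$ we have $w_k^{1-\beta}\le C$ on $B$, and (3) yields
$$\sum_{k\ge1}\mu(1_Bw_k\alpha_k)\le C(2+\log D)\le CD.\tag{4}$$

*Step 3: a Sobolev inequality.* Define $q>2$ by $2/q=1-1/(2d)$. For a function $u(S)\ge0$, put $\hat u(\theta)=E_\theta u$ and $G(\theta)=(\operatorname{Var}_\theta u)^{1/2}$. We claim that, for some number $\bar u\ge0$,
$$\|\hat u-\bar u\|_{L^q(B,\mu)}\le C\sqrt D\,\|G\|_{L^2(B,\mu)}.\tag{5}$$
It suffices to prove this with norms taken for the uniform distribution on $B$.

Let $M_a=\max_B\theta_a$. Averaging $K$ points of $B$ gives $\bar\theta\in B$ with $\bar\theta_a\ge M_a/K$ for all $a$. Let $U$ be uniform on $B$, and put $Z=(\bar\theta+U)/2$ and $\bar u=E\hat u(Z)$. For $\theta\in B$ and $0<t<1$, let $z=(1-t)\theta+tZ$. Differentiating the imputation probabilities gives
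$$\frac d{dt}\hat u(z)=\operatorname{Cov}_z\Big(u,\ \sum_a\frac{(Z_a-\theta_a)S_a}{z_a}\Big).$$
By independence of the imputations, the second argument has variance at most $n\sum_ag_a(z)(Z_a-\theta_a)^2/z_a$. This is at most $CD/t$, because $z_a\ge tM_a/(2K)$ and $(Z_a-\theta_a)^2\le4M_a(\sqrt{Z_a}-\sqrt{\theta_a})^2$. Therefore
$$|\hat u(\theta)-\bar u|\le C\sqrt D\int_0^1t^{-1/2}A_t(\theta)\,dt,\qquad A_t(\theta)=EG(z).$$

For fixed $\theta$, the density of $z$ relative to the uniform distribution on $B$ is at most $(2/t)^d$. So $\|A_t\|_\infty\le(2/t)^{d/2}\|G\|_2$. If $\theta$ is itself uniform and independent of $U$, that density is at most $\min((2/t)^d,(1-t)^{-d})\le3^d$. So $\|A_t\|_2\le3^{d/2}\|G\|_2$. Consequently
$$\|A_t\|_q\le\|A_t\|_2^{2/q}\|A_t\|_\infty^{1-2/q}\le Ct^{-1/4}\|G\|_2 .$$
Minkowski's inequality now gives (5).

*Step 4: conclusion.* Take $u=h_k^{1/q}$. Since $|x^{1/q}-1|\le|\sqrt x-1|$, we have $G^2\le w_k^{2/q}\alpha_k$. With Jensen's inequality, we also have
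$$0\le w_k^{1/q}-\hat u\le w_k^{1/q}\min(1,\sqrt{\alpha_k}).$$
So (5) provides numbers $\bar u_k\ge0$ with
$$\zeta_k:=\|w_k^{1/q}-\bar u_k\|_{L^q(B,\mu)}\le C\big(D\mu(w_k^{2/q}\alpha_k)\big)^{1/2}+\mu(1_Bw_k\alpha_k)^{1/q}.$$
At least half of the times $k\le N$ have $\pi_k(B^c)\le2\epsilon$. By (3) and (4), one of these also has
$$D\mu(w_k^{2/q}\alpha_k)+\mu(1_Bw_k\alpha_k)\le CD/N .$$
For this $k$, and $C_*$ large, Hölder's inequality gives
$$\int_B|w_k-\bar u_k^q|\,d\mu\le q\zeta_k(2+\zeta_k)^{q-1}\le\epsilon/2 .$$
It follows that $\int_B|w_k-1|\,d\mu\le\epsilon+|\pi_k(B)-\mu(B)|\le3\epsilon$. The integral over $B^c$ is also at most $3\epsilon$. Hence $\|\pi_N-\mu\|\le\|\pi_k-\mu\|\le3\epsilon$. ∎

## 3. The case of regular data.

In this section all $p_{ab}$ are positive, and the data frequencies converge to a regular $\gamma$ with all $M$ entries positive. The symbols $f,g,e,J$ refer to $\gamma$, while $f_n,e_n,J_n$ and $L,V,\mu$ refer to the data. By Lemma 3(e), $f_n\to f$, the two eventually have the same support, and $\delta$ is bounded below. Constants here may depend on any choice that does not involve $n$. "With high probability" means with probability tending to one.

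The eigenvalues of $J$ lie in $[0,1)$. Indeed, if $f_a=0$, then row $a$ of $J$ is $g_a(f)\mathbf 1_a$, and $g_a(f)<1$. On the support of $f$, the matrix $J$ is the identity minus $(f_aQ_{aa'})$, where $Q_{aa'}=\sum_b\gamma_bp_{ab}p_{a'b}/\eta_b(f)^2$. There $Q$ is positive definite, since a null vector would produce a second maximizer. Also $(Q_{aa'}f_{a'})$ is stochastic, so its eigenvalues lie in $(0,1]$.

Let $\rho$ be the largest eigenvalue of $J$, which is positive by Lemma 3(d). Put
$$\lambda=\max\big(\{\rho^2\}\cup\{g_a(f):f_a=0\}\big),\qquad t_n=\frac{\log n}{\log(1/\lambda)}.$$
When $K=2$ and $f_a>0$, let $\Lambda_a$ be the value of $g_a$ at the vertex where $\theta_a=0$. That vertex is not a maximizer, so $\Lambda_a>1$. Put $\Lambda=\min_{a:f_a>0}\Lambda_a$.

**Theorem 8.** *Fix $0<\epsilon<1$.*

*(a) For any $K$ and any fixed absolutely continuous $\pi_0$, the distance $\|\pi_k-\mu\|$ tends to $1$ if $k\le(1-\epsilon)t_n$, and to $0$ if $k\ge(1+\epsilon)t_n$.*

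*(b) For $K=2$, the same holds for $\sup_\theta\|P^k(\theta,\cdot)-\mu\|$, with $t_n$ replaced by $t_n+\log n/\log\Lambda$.*

The extra term in (b) is the time needed to leave the boundary; compare [BHKK] for population processes.

**Proof.** Take a small $\zeta>0$ such that $\bar\rho=\rho+\zeta$ satisfies $\bar\rho^2<\rho$. Choose an inner product norm $|\cdot|_*$ in which $J$ has norm less than $\bar\rho$. Let $U\subset\Delta$ be a small ball about $f$ in this norm. For large $n$, the derivative of $e_n$ has norm at most $\bar\rho$ on $U$, and the data versions of $g_a$ are within $\zeta$ of $g_a(f)$ there. By Lemma 4(a), the chain leaves $U$ with probability $O(1/n)$ per step.

Let $\mathcal C$ be a compact set on which $\theta_a>0$ whenever $f_a>0$. The divergence $\sum_af_a\log(f_a/\theta_a)$ is nonnegative and is bounded on $\mathcal C$. By Lemma 3(a,c), applying $e$ decreases it by at least $c|\theta-f|^2$. So some iterate $e^j$ maps $\mathcal C$ into the ball of half the radius of $U$.

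Let $\mathcal G_k$ be the event that $\Theta_j,\dots,\Theta_k\in U$. Uniformly over starts in $\mathcal C$, it has high probability for $k=O(\log n)$. The maps $e_n$ are uniformly Lipschitz and contract on $U$, so
$$E\big[\,|\Theta_k-e_n^k(\Theta_0)|\,;\ \mathcal G_k\big]\le Cn^{-1/2}\qquad(k\ge j).\tag{6}$$

*Upper bound in (a).* Let $\Psi(\theta)=|\theta-f_n|_*^2+\sum_{a:f_a=0}\theta_a$. By Lemma 4(a), $P\Psi\le\lambda'\Psi+C/n$ on $U$, where $\lambda'\to\lambda$ as $\zeta\to0$. Also $L\le C\Psi$. Hence $nL(\Theta_k)$ is bounded in probability at time $k=j+\lceil\log n/\log(1/\lambda')\rceil$.

From a start where $nL$ is bounded, Lemma 5 shows that $nEV(\Theta_1)$ is bounded. Moreover $nH(B_R)\le CR$. By Lemmas 6 and 7, a bounded number of further steps achieves any prescribed accuracy. Taking $\zeta$ small proves the upper bound, uniformly over starts in $\mathcal C$. Such sets carry arbitrarily much of the mass of $\pi_0$.

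*Lower bound in (a).* By Lemma 6 it suffices to show that $nL(\Theta_k)\to\infty$ in probability. We may take $\mathcal C$ inside the open simplex.

Suppose first that $\lambda=g_a(f)$ with $f_a=0$. With high probability $\Theta_{k,a}\ge c$ for $k\le j$. While $\Theta_k\in U$ and $\Theta_{k,a}\ge n^{-1+\epsilon/2}$, Chebyshev's inequality gives $\Theta_{k+1,a}\ge(\lambda-2\zeta)\Theta_{k,a}$, except with probability $O(n^{-\epsilon/2})$. For small $\zeta$, therefore, with high probability $\Theta_{k,a}\ge n^{-1+\epsilon/2}$ for all $k\le(1-\epsilon)t_n$. Now use $L\ge c\theta_a$.

Otherwise $\lambda=\rho^2$. Let $\omega_n$ be a Euclidean unit left eigenvector of $J_n$ for its largest eigenvalue $\rho_n\to\rho$. The bounded vector $v_n=J_n\omega_n$ has coordinate sum zero, and $\omega_n\cdot v_n=\rho_n$. For $\theta,\theta'\in U$ put $d_k=e_n^k(\theta)-e_n^k(\theta')$. Taylor's theorem gives
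$$|d_{k+1}-J_nd_k|\le C\operatorname{diam}(U)\,\bar\rho^{2k}|d_0|,$$
with $C$ independent of the radius of $U$. Summing, and using $\bar\rho^2<\rho$,
$$|\rho_n^{-k}\omega_n\cdot d_k-\omega_n\cdot d_0|\le C\operatorname{diam}(U)|d_0| .$$
So if $U$ was chosen small enough, $|d_k|\ge c\rho_n^k|d_0|$ whenever $d_0$ is parallel to $v_n$. For $k\le(1-\epsilon)t_n$, the set
$$\mathcal E_k=\{\theta\in U:\ |e_n^k(\theta)-f_n|\le n^{-1/2+\epsilon/4}\}$$
therefore meets each line parallel to $v_n$ in a set of diameter at most $n^{-\epsilon/4+o(1)}$. Its volume tends to zero.

In the coordinates $x_a=\log\theta_a$, the map $e$ is the gradient of $\sum_b\gamma_b\log\sum_ap_{ab}\exp(x_a)$. The Hessian of this function is positive definite modulo constant vectors. The same holds for $e_n$, and $e_n\to e$ in $C^1$. So $e_n^j$ is injective on $\mathcal C$, with Jacobian determinant bounded below. Hence $P(\Theta_0\in\mathcal C,\ e_n^j(\Theta_0)\in\mathcal E_k)\to0$. By (6) and Lemma 3(a), this proves (a).

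If $K=2$, then $\mathcal E_k$ shrinks to the point $f$. In both cases, then, $nL(\Theta_k)\to\infty$ in probability *uniformly* over $k\le(1-\epsilon)t_n$ and over starts in a compact subset of the open simplex that avoids $f$.

*Proof of (b).* Fix $a$ with $f_a>0$. Choose $x_0<f_a/(3\Lambda_a)$ so small that, for large $n$, the data version of $g_a$ is within $\zeta$ of $\Lambda_a$ when $\theta_a\le x_0$. Start in this region, and let $\sigma$ be the first time that $\Theta_{k,a}>x_0$. Put $\Lambda'=\Lambda_a-2\zeta>1$ and $X_k=(n+K)\Theta_{k,a}$. Lemma 4(c) and induction on $k$ give, for all $x>0$,
$$E\big[e^{-xX_k};\ \sigma\ge k\big]\le\frac1{1+x(1+\Lambda'+\dots+\Lambda'^{\,k-1})}.$$
Taking $x=1/(n+K)$ yields $P(\sigma\ge k)\le Cn\Lambda'^{-k}$. By Chebyshev's inequality, with high probability $\Theta_{\sigma,a}\in[x_0,2\Lambda_ax_0]$. The upper bound follows from the uniform upper bound on compact sets $\mathcal C$, which also covers starts outside these boundary regions.

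For the lower bound, choose $a$ with $\Lambda_a=\Lambda$ and start at $\theta_a=0$. The numbers $m_k=E[\Theta_{k,a};\sigma\ge k]$ satisfy $m_{k+1}\le(\Lambda+\zeta)m_k+1/n$. Hence
$$P(\sigma\le k)\le\sum_{i\le k}m_i/x_0\le C(\Lambda+\zeta)^k/n .$$
For small $\zeta$, with high probability $\sigma\ge(1-\epsilon)\log n/\log\Lambda$. Before time $\sigma$ we have $L\ge c$. From time $\sigma$ on, the uniform lower bound above applies by the strong Markov property. ∎

**Remark.** In the notation of [R, Theorem 3], with proportion of ones $\gamma\in(t,1-s)$, part (b) gives
$$\tau\sim\Big(\frac1{2\log(1/\rho)}+\frac1{\log\Lambda}\Big)\log n,$$
where
$$\rho=1-\frac{(\gamma-t)(1-s-\gamma)}{\gamma(1-\gamma)},\qquad \Lambda=\min\Big\{\frac{\gamma(1-s)}t+\frac{(1-\gamma)s}{1-t},\ \frac{\gamma t}{1-s}+\frac{(1-\gamma)(1-t)}s\Big\}.$$
For $s=t=\frac14$ and $\gamma=\frac12$, this is about $3.70\log n$.

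## 4. The case of general data.

We return to the setting of Section 2.

**Proof of Theorem 1.** For the upper bound, apply Lemma 7 with $\epsilon=1/12$, $R=100K$ and $N=\lceil CT\rceil$. Lemma 3(a) gives $D\le CT$, and Lemma 6 supplies the other two hypotheses.

For the lower bound, put $R_0=20K$, so that $\mu(B_{R_0})\ge\frac34$. We prove three claims. Together they show that $\tau\ge cnH(F)$ and $\tau\ge cT_0$ for every value of $\delta$.

**Claim 1.** We have $\tau\ge c\log n$. In particular, $\tau\ge cT_0$ if $\delta\ge\kappa^2/4$.

Fix $f\in F$, and let $J=De(f)$. The map $e$ is homogeneous of degree zero, so $Jf=0$. It has bounded second derivatives near $f$. Hence throughout $\Delta_+$,
$$|e(\theta)-f|\le C|\theta-f|,\qquad|e(\theta)-f-J(\theta-f)|\le C|\theta-f|^2 .$$
Suppose $|\Theta_0-f|\le2n^{-1/4}$. Lemma 4(a) and induction give first $E|\Theta_k-f|^2\le C^{k+1}n^{-1/2}$, and then
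$$E\big|\Theta_k-f-J^k(\Theta_0-f)\big|\le C^{k+1}n^{-1/2}.$$
By Lemma 3(d), for each $k$ there is an $a$ with $|J^k\mathbf 1_a|\ge(\kappa^2/K)^k$. Compare the starts $f$ and $f+n^{-1/4}(\mathbf 1_a-f)$ at time $k=\lfloor c\log n\rfloor$. For small $c$, the separation $n^{-1/4}(\kappa^2/K)^k$ is of larger order than the error $C^{k+1}n^{-1/2}$. The distance between the two laws tends to one, which proves the claim.

**Claim 2.** We have $\tau\ge cnH(F)$. Moreover, for each $A_0$ there is $c(A_0)>0$ such that $\tau\ge c(A_0)T_0$ if $n\delta^2\le A_0$.

Run the chain in stationarity, and let $\varphi(\theta)=\sqrt{\theta_a}$. Given the intervening counts $S$, the states $\Theta_0$ and $\Theta_1$ are independent with the same Dirichlet law. So
$$E\big(\varphi(\Theta_1)-\varphi(\Theta_0)\big)^2=2E\operatorname{Var}\big(\sqrt{\theta_a}\mid S\big)\le2E\frac{\operatorname{Var}(\theta_a\mid S)}{E(\theta_a\mid S)}\le\frac2n .$$
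Since $|P^{j\tau}\varphi-\mu(\varphi)|\le2^{-j}$ for all $j$, the spectral measure of $\varphi-\mu(\varphi)$ is carried by $\{|x|^\tau\le\frac12\}$. There $1-x\ge1/(2\tau)$. It follows that $\tau\ge\frac n2\operatorname{Var}_\mu\varphi$.

Let $R\ge R_0$, and let $[m_a,M_a]$ be the range of $\theta_a$ on $B_R$. Shrink $B_R$ by the factor $\frac14$ about a point where $\theta_a=m_a$, and again about a point where $\theta_a=M_a$. Each image has posterior mass at least $\frac34\,4^{1-K}e^{-R}$. The values of $\varphi$ on the two images differ by at least $(\sqrt{M_a}-\sqrt{m_a})/4$. Taking the best $a$, we get
$$\tau\ge c(R)\,nH(B_R).\tag{7}$$
Since $F\subset B_{R_0}$, the first assertion follows.

Now let $n\delta^2\le A_0$, and let $f,a$ attain $\delta_0$. By Lemma 3(b), the point $\theta=f+n^{-1/2}(\mathbf 1_a-f)$ lies in $B_R$ for some $R=R(A_0)$. Since $f_a\le\sqrt{A_0/n}$, we have $(\sqrt{\theta_a}-\sqrt{f_a})^2\ge c(A_0)n^{-1/2}$. So (7) gives $\tau\ge c(A_0)\sqrt n$, and the claim follows from $T_0\le C\sqrt n$.

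**Claim 3.** There is a constant $A_0$ such that $\tau\ge cT_0$ if $n\delta^2>A_0$ and $\delta<\kappa^2/4$.

Put $y=\log(n\delta^2)$ and $N=\lfloor\epsilon y/\delta\rfloor$. We shall choose $\epsilon<1$ small and then $A_0$ large; the constants $C$ below depend on neither. In particular we arrange $\epsilon y\ge1$ and $\delta_0\ge\delta/2$. It suffices to show that $\tau>N$.

Let $f,a$ attain $\delta_0$, so that either $f_a=\delta_0$ or $r_a=\delta_0$. Start at
$$\Theta_0=\frac{f-f_a\mathbf 1_a}{1-f_a}\quad\text{if }f_a=\delta_0,\qquad\qquad\Theta_0=f+\delta(\mathbf 1_a-f)\quad\text{if }r_a=\delta_0 .$$
In both cases Lemma 3(b) gives $\Theta_0\in\Gamma$ and $L(\Theta_0)\le C\delta^2$. So $V(\Theta_0)\le C\delta y$ by Lemma 5(c). Summing Lemma 5(a), with Lemma 4(b) controlling visits to $\Gamma^c$, we obtain
$$EV(\Theta_N)+\tfrac12\sum_{k<N}E(1_\Gamma L)(\Theta_k)\le C\delta y+CN/n\le C\delta y.\tag{8}$$
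By the Cauchy–Schwarz inequality,
$$\sum_{k<N}E\big(1_\Gamma\sqrt L\big)(\Theta_k)\le C\sqrt\epsilon\,y.\tag{9}$$
Let $Z_k=\log(1+n\delta\Theta_{k,a})$. It lies in $[0,C\log n]$, so visits to $\Gamma^c$ affect its total expected increment by only $o(1)$.

*Suppose $f_a=\delta_0$.* On $\Gamma$, Jensen's inequality and Lemma 3(b) give
$$E[Z_{k+1}\mid\Theta_k]\le\log(1+\delta+n\delta\Theta_{k,a}g_a)\le Z_k+\delta+C\sqrt L .$$
Since $Z_0=0$, (9) gives $EZ_N\le C\sqrt\epsilon\,y$. The event $\Theta_{N,a}\ge\delta/4$ implies $Z_N\ge y/2$, so for small $\epsilon$ it has probability at most $\frac14$.

On the other hand, $r_a=0$, so every point of $F$ has $a$th coordinate at least $\delta/2$. Every point of $B_{R_0}$ is within $Cn^{-1/2}\le\delta/4$ of $F$. Thus $\mu(\theta_a\ge\delta/4)\ge\frac34$, and $\|\pi_N-\mu\|\ge\frac12$.

*Suppose $r_a=\delta_0$.* Then $g_a(f)>0$, so $g_a\ge\kappa^2$ everywhere. On $\Gamma$, Lemma 4(d) with $z=\delta$ gives
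$$E[Z_{k+1}\mid\Theta_k]\ge Z_k+\log\min(1,g_a)-K/n\ge Z_k-C\big(\delta+\sqrt L\big).$$
Since $Z_0\ge y$, (9) gives $EZ_N\ge y-C\sqrt\epsilon\,y$. In the other direction, $Z_N\le y+\log(1+\Theta_{N,a}/\delta)$. By Lemma 5(b) and (8), the last logarithm has mean at most $\log(1+Cy)$. Therefore
$$\tfrac y2\,P(Z_N\le y/2)\le C\sqrt\epsilon\,y+\log(1+Cy),$$
and this probability is at most $\frac14$ for small $\epsilon$ and large $A_0$.

On $B_{R_0}$, Lemma 3(a) gives $n\delta\theta_a\le2R_0$, so $\log(1+n\delta\theta_a)\le y/2$. Again $\|\pi_N-\mu\|\ge\frac12$. This proves Claim 3 and the Theorem. ∎

**Proof of Corollary 2.** By Lemma 3(e), the values of $\delta_0$ and $F$ for the data are within $O(n^{-1/2})$ of those for $\gamma$. In case 1, $\delta$ is bounded below and eventually $H(F)=0$. In case 2, $\delta$ has order $n^{-1/2}$, and $H(F)\le\operatorname{diam}F=O(n^{-1/2})$. In case 3, $H(F)$ is bounded below. Theorem 1 gives the three orders.

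Suppose the rows of $p$ are independent, and let $\gamma$ have full support and fail to be regular. Then some maximizer $f$, with $j$ positive coordinates, satisfies $g_a(f)=1$ for at least $j+1$ indices $a$. So the vector $y_b=\gamma_b/\eta_b(f)$ satisfies $j+1$ independent equations $\sum_bp_{ab}y_b=1$. Since $\gamma_b=y_b\eta_b(f)$, such $\gamma$ lie in finitely many polynomial images of affine spaces of dimension $(M-j-1)+(j-1)=M-2$. These are null in the $(M-1)$-dimensional simplex. ∎

We end with the limits of these results.

**Remark.** The constants in Theorem 1 depend on $p$ and $\kappa$, so the theorem does not cover growing alphabets or observed values whose frequency tends to zero. The uniform prior is used in Lemmas 4 and 7, and we make no claim for other priors. For $K\ge3$ and regular data we have determined the worst-case order, but not the worst-case constant. From a bad start the chain can visit several faces in turn before it approaches $f$.
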